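# Computing the finite sample breakdown point of Tukey's halfspace median: the exponent is $(1+o(1))d^2$ under SETH

Claude

*Autonomous unpublished manuscript*

## Summary

Liu, Zuo and Wang expressed the finite sample breakdown point (FSBP) of Tukey's halfspace median, for data in general position, through a minimum over all directions of the maximum depth of the projected data. This paper determines how efficiently that expression can be evaluated. For $n$ points in fixed dimension $d$, exhaustive search takes $O(n^{d^2+1})$ arithmetic operations. Under the Strong Exponential Time Hypothesis (SETH) this is essentially optimal: for every $\eta>0$ and every sufficiently large fixed $d$, the FSBP cannot be computed exactly in time $n^{(1-\eta)d^2}$. The bound persists for data whose FSBP is close to $1/3$. By comparison, the maximum depth can be found in expected time $O(n^{d-1})$. Without any hypothesis, and for every $d\ge3$, we also construct data whose minimizing directions form $\Omega(n^{(d-1)^2})$ connected components.

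## 1 Introduction

A robust estimator is most useful when one knows how much contamination it tolerates on the data at hand. The finite sample breakdown point (Donoho and Huber, 1983) measures this. For the univariate median it is $1/2$ for every sample. For the halfspace median of Tukey (1975) it depends on the configuration of the points.

Donoho and Gasko (1992) bounded it below by $1/(d+1)$ for data in general position, and obtained the limit $1/3$ for absolutely continuous centrosymmetric distributions. Liu, Luo and Zuo (2016) weakened the assumptions for this limit. An exact expression was given by Liu, Zuo and Wang (2017; hereafter LZW). One projects the data along a direction, takes the maximum depth of the projection, and minimizes over the direction.

LZW close by noting that this minimum looks expensive, and they point to progress in computing the halfspace median as a source of help. There is reason for such a hope. The depth regions are determined by $O(n^d)$ directions (Paindaveine and Šiman, 2011). The maximum depth can be computed in expected time $O(n^{d-1})$ for $d\ge3$ (Chan, 2004; Chan, Har-Peled and Jones, 2022).

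We show that, under SETH, no comparable algorithm exists for the FSBP. Its exact computation for data in general position has exponent $(1+o(1))d^2$ as $d\to\infty$ (Theorem 1). Under the weaker Exponential Time Hypothesis (ETH), the exponent is still of order $d^2$. Theorem 2 is an unconditional counterpart for every $d\ge3$: the minimizing directions can fall into $\Omega(n^{(d-1)^2})$ separate pieces.

We know of no earlier complexity bound for the FSBP. For related questions, Johnson and Preparata (1978) proved NP-hardness of the depth problem when $d$ is part of the input. Knauer, Tiwary and Werner (2011) proved parameterized hardness of finding small infeasible subsystems of linear inequalities. Munteanu, Omlor and Phillips (2026) gave conditional lower bounds for halfspace discrepancy whose exponent is linear in $d$.

Our proof borrows two ideas. Williams (2018) and Chen (2020) encode Boolean vectors by Chinese remaindering and then guess the value of an inner product. Saha, Xu and Ye (2026) use number fields with split primes to remove the remaining loss in that encoding, and our Lemma 3 is a multilinear variant of their Lemma 3.1. The new ingredients are a data set that forces $d(d-1)$ separate discrete choices, and a way of testing a Boolean formula through the single determinant that links those choices.

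We now fix notation. Throughout, $d\ge3$, and $\mathcal X\subset\mathbb R^d$ is a set of $n$ points in general position (IGP), meaning that no hyperplane contains more than $d$ of them. For a finite multiset $\mathcal S$, let $\operatorname{dep}(x,\mathcal S)$ be the least number of its points in a closed halfspace containing $x$. Put $\lambda^*(\mathcal S)=\max_x\operatorname{dep}(x,\mathcal S)/|\mathcal S|$. The halfspace median $T^*(\mathcal S)$ is the centroid of the convex set of deepest points, and

$$\operatorname{FSBP}(\mathcal X)=\min\Big\{\frac m{n+m}:\ \sup_{|\mathcal Y|=m}\|T^*(\mathcal X\cup\mathcal Y)\|=\infty\Big\}.$$

For a unit vector $u$, let $\mathcal X_u$ be the orthogonal projection of $\mathcal X$ to $u^\perp$, as a multiset. Define

$$k(\mathcal X)=\min_u n\lambda^*(\mathcal X_u),\qquad \mathcal U(\mathcal X)=\{u:\ n\lambda^*(\mathcal X_u)=k(\mathcal X)\}.$$

We call the elements of $\mathcal U(\mathcal X)$ *least favourable directions*. The formula of LZW is

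$$\operatorname{FSBP}(\mathcal X)=\frac{k(\mathcal X)}{n+k(\mathcal X)}.\tag{1}$$

For fixed $d$, an algorithm *has exponent* $\gamma$ if it computes $\operatorname{FSBP}(\mathcal X)$ in time $O(n^\gamma\ell^{O(1)})$ for all IGP sets of $n\ge d^2(d+1)$ points with $\ell$-bit rational coordinates. The algorithm and the constants may depend on $d$.

ETH asserts that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$. SETH asserts that for every $\delta>0$ there is a $w$ such that $w$-SAT cannot be solved in time $O(2^{(1-\delta)N})$ (Impagliazzo and Paturi, 2001).

Section 2 contains three preliminary lemmas. Section 3 gives the two reductions and the main results, and Section 4 concludes.

## 2 Three preliminary lemmas

An *open halfspace* is a set $\{f>0\}$ with $f$ affine. Constant $f$ is allowed, and the gradient of $f$ is called the *normal*. A *cover* is a list of $d$ open halfspaces whose union is $\mathbb R^d$. By Farkas' lemma, the sets $\{f_i>0\}$ form a cover exactly when $\sum_it_if_i\equiv1$ for some $t_i\ge0$. The *load* of a cover is the largest number of points of $\mathcal X$ in one of its members.

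The first lemma removes the inner maximization from (1). It uses Helly's theorem as in the usual proof of the centerpoint theorem.

**Lemma 1.**

(a) $n\lambda^*(\mathcal X_u)\le k$ if and only if some cover of load at most $k$ has all its normals orthogonal to $u$.

(b) $k(\mathcal X)$ is the least load of a cover.

(c) If $d$ open halfspaces, each containing at most $k$ points of $\mathcal X$, cover $\operatorname{conv}\mathcal X$, then $k(\mathcal X)\le k$.

**Proof.** (a) The inequality holds exactly when each point of $u^\perp$ lies in an open halfspace of $u^\perp$ with at most $k$ projected points. In that case finitely many such halfspaces cover $u^\perp$, because $\operatorname{conv}\mathcal X_u$ is compact and its complement is a finite union of halfspaces without data. Helly's theorem, applied to their complements in dimension $d-1$, shows that $d$ of them suffice. Extend these along $u$. The converse is immediate.

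(b) The relation $\sum t_if_i\equiv1$ makes the normals of a cover linearly dependent, so they are orthogonal to some $u$. Now apply (a).

(c) By separation, there are $t_i\ge0$ with $g=\sum t_if_i\ge1$ on $\operatorname{conv}\mathcal X$. Say $t_1>0$, and replace $f_1$ by $f_1-(g-1)/t_1$. This does not increase $f_1$ on $\mathcal X$, and it makes $\sum t_if_i\equiv1$. ∎

LZW argue the lower bound in (1) for contamination by repeated copies of one point. Our theorem concerns the breakdown point itself, so we include a proof for arbitrary contamination in the range that we need.

**Lemma 2.** If $\mathcal X$ is IGP and $n\ge d^2(d+1)$, then (1) holds.

**Proof.** Write $k=k(\mathcal X)$.

*(i) $k$ points suffice.* Take a cover $\{f_i>0\}$ of load $k$ with normals orthogonal to $u$. After lowering each $f_i$ slightly, we may assume that none vanishes at a data point. For small $\eta>0$, the halfspaces $\{f_i(x)>\eta u^\top x\}$ contain the same data points and cover $\operatorname{conv}\mathcal X$. They all miss $y=Tu$ when $T$ is large.

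Add $k$ copies of $y$. Every point, inside or outside $\operatorname{conv}\mathcal X$, then has depth at most $k$, so $y$ is a deepest point. The centroid of a compact convex set in $\mathbb R^d$ lies at least a fraction $1/(d+1)$ of the width away from each supporting hyperplane. Since the median region lies in $\operatorname{conv}(\mathcal X\cup\{y\})$, we get $u^\top T^*\to\infty$ as $T\to\infty$.

*(ii) $m<k$ points do not suffice.* Suppose that $|\mathcal Y_t|=m$ and that $z_t$ is a deepest point of $\mathcal X\cup\mathcal Y_t$, with $\|z_t\|\to\infty$. Passing to a subsequence, assume that $z_t\notin\operatorname{conv}\mathcal X$, that $z_t/\|z_t\|\to u$, and that the depth $D$ of $z_t$ is constant. Then $D\le m<k$. The centerpoint theorem gives $D\ge n/(d+1)\ge d^2$.

We first find a distant point $y_t$ with $\operatorname{dep}(y_t,\mathcal Y_t)\ge d$. Consider the convex cone

$$C_t=\{z_t+s(z_t-x):\ s\ge0,\ x\in\operatorname{conv}\mathcal X\}.$$

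If $S\subset\mathcal Y_t$ and $|S|\le d^2-1$, then $z_t\in\operatorname{conv}(\mathcal X\cup(\mathcal Y_t\setminus S))$, so $C_t$ meets $\operatorname{conv}(\mathcal Y_t\setminus S)$. Since $(d+1)(d-1)=d^2-1$, Helly's theorem gives a point $y_t\in C_t$ lying in every $\operatorname{conv}(\mathcal Y_t\setminus S)$ with $|S|\le d-1$. This point has the required depth. Moreover $\|y_t\|\to\infty$ and $y_t/\|y_t\|\to u$.

Next, consider the open halfspaces that miss $y_t$ and contain fewer than $k$ points of $\mathcal X$. If they covered $\operatorname{conv}\mathcal X$, then by compactness and Helly's theorem $d$ of them would do so, because their complements all contain $y_t$. This contradicts Lemma 1(c). Hence there is $p_t\in\operatorname{conv}\mathcal X$ such that

$$\text{every closed halfspace containing }p_t\text{ but not }y_t\text{ contains at least }k\text{ points of }\mathcal X.\tag{2}$$

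Choose $H_t=\{v_t^\top(x-p_t)\ge0\}$, with $\|v_t\|=1$, containing at most $D$ points of $\mathcal X\cup\mathcal Y_t$. We may assume that $v_t\to v$ and $p_t\to p$. By (2), $y_t\in H_t$. Thus $v^\top u\ge0$, and $H_t$ contains at least $d$ points of $\mathcal Y_t$.

If $v^\top u>0$, then for large $t$ the translate of $H_t$ through $z_t$ lies in $H_t$ and misses $\mathcal X$. It contains at least $D$ points of $\mathcal Y_t$. As $H_t$ also contains a point of $\mathcal X$, we have a contradiction.

If $v^\top u=0$, apply (2) to $\{(v-\eta u)^\top(x-p_t)\ge0\}$, and let $t\to\infty$ and then $\eta\downarrow0$. It follows that $\{v^\top(x-p)\ge0\}$ contains at least $k$ points of $\mathcal X$, at most $d$ of them on its boundary. So for large $t$, $H_t$ contains at least $(k-d)+d>D$ points, again a contradiction. ∎

The third lemma is arithmetic. It relies on the following known consequence of the Golod–Shafarevich theorem (see Hajir and Maire, 2001; Tsfasman and Vlăduţ, 2002).

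> **(F)** There is a constant $R_0$ such that, for every $m=2^j$ with $j\ge1$, some totally real number field of degree $m$ has discriminant at most $R_0^m$ and has the prime 2 completely split.

To obtain these fields, take a real quadratic field in which 2 splits and sufficiently many primes ramify. It has an infinite, everywhere unramified pro-2 extension in which the primes above 2 split completely. Its finite subextensions realize all the degrees $2^j$ and have the same root discriminant.

Let $\circ$ denote the coordinatewise product.

**Lemma 3.** For every $w$ there is a constant $C_1\ge4$ with the following property. For all $d\ge2$ and $t\ge1$ there is a map $E:\{0,1\}^t\to\{0,1,\dots,d^{C_1t}\}$ with $E(0)=0$ such that, for each $r\le w$ and all $x_{il}\in\{0,1\}^t$,

$$\text{the integer }\ \sum_{i=1}^d\prod_{l=1}^rE(x_{il})\ \text{ determines the vector }\ \sum_{i=1}^dx_{i1}\circ\dots\circ x_{ir}.$$

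**Proof.** Take a field from (F) with $t\le m\le2t$. Let $\mathcal O$ be its ring of integers, and $\Lambda\subset\mathbb R^m$ the image of $\mathcal O$ under the real embeddings.

We first show that every point of $\mathbb R^m$ is within sup-norm distance $B_0$ of $\Lambda$, for an absolute constant $B_0\ge1$. Fix a smooth probability density $\phi$ supported in $[-1,1]$, and $c\ge1$ with $|\hat\phi(s)|\le c(1+|s|)^{-3}$. Put $B_0=4cR_0$.

The dual lattice $\Lambda^*$ is the image of the inverse different. Hence every nonzero $\xi\in B_0\Lambda^*$ satisfies $\prod_j|\xi_j|\ge(4c)^m$. In particular, each unit cube contains at most one point of $B_0\Lambda^*$. Therefore

$$\sum_{\xi\in B_0\Lambda^*\setminus\{0\}}\prod_j|\hat\phi(\xi_j)|\le4^{-m}\sum_{\xi\in B_0\Lambda^*}\prod_j(1+|\xi_j|)^{-2}\le(\pi^2/12)^m<1.$$

By Poisson summation, $\sum_{\lambda\in\Lambda}\prod_j\phi((x_j-\lambda_j)/B_0)>0$ for every $x$. This proves the claim.

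Choose $e$ with $d<2^e\le2d$. Since 2 splits completely, $\mathcal O/2^e\mathcal O\cong(\mathbb Z/2^e)^m$ as rings. By the claim, the class $(x,0,\dots,0)$ has a representative $\psi(x)$ all of whose conjugates are at most $2dB_0$ in absolute value. Take $\psi(0)=0$.

The element $\Sigma=\sum_i\prod_l\psi(x_{il})$ determines the desired vector, because that vector has entries in $[0,d]$. The conjugates of $\Sigma$ are bounded by $U=d(2dB_0)^w$.

Let $\mathfrak p$ be a prime above 2, and let $f$ be least with $2^f>(2U)^m$. Define $E(x)\in[0,2^f)$ as the image of $\psi(x)$ in $\mathcal O/\mathfrak p^f\cong\mathbb Z/2^f$. If two of the integer sums agree, the corresponding elements $\Sigma$ and $\Sigma'$ are congruent modulo $\mathfrak p^f$. The norm of $\Sigma-\Sigma'$ is then divisible by $2^f$ and at most $(2U)^m$ in absolute value. So $\Sigma=\Sigma'$. Finally, $2^f\le2(2U)^{2t}\le d^{C_1t}$ for a suitable $C_1=C_1(w)$. ∎

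## 3 Complexity of the FSBP (Main results)

Two more lemmas connect the FSBP with satisfiability. Both use an intermediate problem about weighted walks.

A *system of order $w$* consists of:

- integer matrices $L_1,\dots,L_d$, where $L_i$ has rows indexed by $j\in\{1,\dots,d\}\setminus\{i\}$ and columns indexed by $b\in\{1,\dots,d-1\}$;
- finite nonempty sets $S_{ib}\subset\mathbb Z$;
- integers $c_1,\dots,c_w$.

For a real array $\alpha=(\alpha_{ib})$, let $A(\alpha)$ be the $d\times d$ matrix with zero diagonal and $A_{ij}=\sum_b(L_i)_{jb}\alpha_{ib}$. With $\mathbf 1$ the all-ones vector, put

$$W_r(\alpha)=\mathbf 1^\top A(\alpha)^r\mathbf 1.$$

A *solution* is an array $a$ with $a_{ib}\in S_{ib}$ and $W_r(a)=c_r$ for $r=1,\dots,w$. The *size* of the system is $P=\sum|S_{ib}|$. It has *height* $B$, for an integer $B\ge2$, if all its integers are at most $B$ in absolute value.

For $j\ne i$, let $h_{ij}$ be the vector, indexed like the rows of $L_i$, with entry $d-2$ at $j$ and $-1$ elsewhere. The system is *admissible* if each $L_i$ is invertible and no vector $L_i^{-1}h_{ij}$ has a zero coordinate. Identity matrices satisfy this condition.

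**Lemma 4.** Fix $d\ge3$ and $w\ge1$. Take an admissible system of order $w$, size $P$ and height $B$, and an integer $0\le R\le B$. In time $n(\log B)^{O(1)}$ one can construct an integer $k_0\ge R$ and an IGP set $\mathcal X$ of $n=n_0+2R$ points with the following properties.

(a) The number $n_0=O(P)$ is even, is at least $d^2(d+1)$, and depends only on $P$ and $d$. The coordinates are rationals of $O(\log B)$ bits.

(b) $k(\mathcal X)\ge k_0$, with equality if and only if the system has a solution.

(c) $\mathcal U(\mathcal X)$ has at least as many connected components as there are distinct vectors $A(a)\mathbf 1$ with $a$ a solution.

The data will consist of three parts. A *frame* forces the members of a cover of small load to pass close to the origin in prescribed positions. *Selectors* force their normals close to a discrete set. *Ballast* allows us to bring the FSBP close to $1/3$.

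**Proof.** Write $O^*(x)$ for a quantity bounded by $B^C|x|$, where $C$ depends only on $d$ and $w$. Set

$$\varepsilon=B^{-2K},\qquad\tau=\varepsilon^{w-1/2},\qquad\rho=\varepsilon^w,\qquad\frac1\theta=d+\sum_{r=1}^w\varepsilon^rc_r.$$

Here $K=K(d,w)$ is an integer so large that each term $O^*(\varepsilon^{1/4})$ arising below is smaller than any constant with which it is compared. In particular, $\theta=1/d+O^*(\varepsilon)$.

**(A) Construction.** Let $v_i(\alpha)^\top$ be the $i$th row of

$$V(\alpha)=I-\theta\mathbf 1\mathbf 1^\top-\varepsilon A(\alpha).$$

With $e_1,\dots,e_d$ the standard basis, define

$$z_i=\frac{e_i}{1-\theta},\qquad g_{ib}=-\frac1\varepsilon\sum_{j\ne i}(L_i^{-1})_{bj}\,(e_j+\theta z_i).$$

Then

$$v_i(\alpha)^\top z_i=1,\qquad v_i(\alpha)^\top g_{ib}=\alpha_{ib}.\tag{3}$$

Since $L_i$ is invertible, every $v$ with $v^\top z_i=1$ equals $v_i(\alpha)$ for a unique choice of $(\alpha_{ib})_b$.

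*Frame.* The *outer balls* $G_i$ have centres $e_i$ and radius $1/(4d)$. The *inner balls* are $\rho G_i$. Define $\kappa$ by $(1-\kappa)^d=0.99$. The *core* of a ball is the closed concentric ball with $1-\kappa$ times its radius. Choose $\zeta\in(0,1)$ so that a slab of width $3\zeta$ contains at most 1% of the volume of an outer ball. Put $\gamma_0=\frac12(\kappa\zeta/4)^d<0.01$.

Fix a finite set $Z$ of rational points in the open unit ball, and $\sigma_0>0$, with the following property. Suppose that the points of $Z$ are repeated equally often and each copy is moved by at most $\sigma_0$. Then all copies remain in the ball, and the fraction of them in any convex set is within $\gamma_0$ of the fraction of the ball's volume in that set. A fine cubical grid works, because the part of the ball within distance $\sigma$ of the boundary of a convex set has volume $O(\sigma)$, uniformly in the set.

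Let $M$ be the least multiple of $|Z|$ with $\gamma_0M>dP$. Using repeated scaled copies of $Z$, place $3M$ points in each outer ball and $M$ points in each inner ball.

*Selectors.* For each $(i,b)$ and each $s\in S_{ib}$, add the pair

$$p^\pm_{ibs}=\pm(g_{ib}-sz_i)-\tau z_i.$$

*Ballast.* For $l=1,\dots,R$, add the pair $\pm\rho^{-3}y_l$, where $y_l=(1,\rho l,\rho l^2,\dots,\rho l^{d-1})^\top$.

Set

$$n_0=4dM+2P,\qquad k_0=4M+P+R-(d-1).$$

Finally, number all $n=O^*(1)$ points and move the $l$th by $\sigma(l,l^2,\dots,l^d)$. The orientation determinant of any $d+1$ moved points is a polynomial in $\sigma$ whose leading coefficient is a nonzero Vandermonde determinant. Its coefficients are rationals with numerators and denominators bounded by a constant power of $B$. So, for $\sigma$ a sufficiently high constant power of $1/B$, the resulting set $\mathcal X$ is IGP and no point moves by more than $\rho^2$. This gives (a). The symbols $p^\pm_{ibs}$ and $y_l$ continue to denote the unmoved vectors.

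**(B) A cover of load at most $k_0$ respects the frame.** Let $H_1,\dots,H_d$ be such a cover. None of its members is $\mathbb R^d$.

Any $d$ of the $y_l$ form a matrix whose inverse has entries $O^*(1/\rho)$. Hence a unit vector $\nu$ satisfies $|\nu^\top y_l|\ge\rho^2$ for all but at most $d-1$ indices $l$. Frame points have norm at most 2. So a halfspace containing a frame point contains at least $R-(d-1)$ ballast points.

It follows that each $H_i$ contains at most $4M+P$ frame points. There are $4dM$ frame points, so at most $dP<\gamma_0M$ of them lie in two members of the cover. Consequently,

$$\text{no two members share a convex subset holding a fraction }2\gamma_0\text{ of the volume of a frame ball.}\tag{4}$$

We claim that no boundary $\partial H_i$ meets a core. Suppose that it meets the core of a frame ball $G$, of radius $r$, at a point $x$. Then $x\in H_j$ for some $j\neq i$. Let $\nu_i,\nu_j$ be the unit inner normals, and put $\delta=\|\nu_i+\nu_j\|$.

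- If $\delta>\zeta$, consider the ball with centre $x+\frac{\kappa r}{2\delta}(\nu_i+\nu_j)$ and radius $\kappa r\zeta/4$. It lies in $G\cap H_i\cap H_j$, contradicting (4).
- If $\delta\le\zeta$, any point $y$ of an outer ball that is outside $H_i\cup H_j$ satisfies $-3\zeta\le\nu_i^\top(y-x)\le0$. So $H_i\cup H_j$ contains at least 98% of the frame points in each outer ball. This is at least $8.82M>2(4M+P)$ points, again a contradiction.

By the claim and (4), each core lies in exactly one member and is disjoint from the others. A core contains at least 98% of the frame points of its ball. Thus no member contains two outer cores, or one outer and two inner cores. Each member therefore contains exactly one core of each kind. Number the members so that $H_i$ contains the core of $G_i$.

Write $H_i=\{\nu^\top x+o>0\}$ with $\|\nu\|=1$. This halfspace contains the centre of one inner ball and misses the centre of another, so $|o|\le\rho$. The outer cores then give $\nu^\top e_i\ge1/(8d)$, and $\nu^\top e_j\le-1/(8d)$ for $j\ne i$. After rescaling, $H_i=\{v_i^\top x+o_i>0\}$ with

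$$v_i^\top z_i=1,\qquad\|v_i\|\le8d,\qquad|o_i|\le8d\rho,\qquad v_i^\top e_j\le-\frac1{16d}\quad(j\ne i).\tag{5}$$

In particular, $v_i=v_i(\alpha)$ for all $i$ and a unique array $\alpha$.

**(C) Such a cover yields a solution.** By (5), the offset $o_i$ and the final perturbation together change the value of $v_i^\top x$ at a data point by at most $16d\rho$. This is less than $\tau/(16d)$.

Since $y_l=e_1+O^*(\rho)$, each $H_i$ contains one point of every ballast pair. For $j\ne i$,

$$v_i^\top(p^+_{jbs}+p^-_{jbs})=-2\tau\,v_i^\top z_j\ge\frac\tau{8d},$$

so $H_i$ contains at least one point of that selector pair. For its own selectors, (3) gives

$$v_i^\top p^\pm_{ibs}=\pm(\alpha_{ib}-s)-\tau.\tag{6}$$

Hence $H_i$ contains a point of this pair unless $|\alpha_{ib}-s|<2\tau$. For each $b$, at most one integer $s$ satisfies that inequality. Summing over the cover,

$$\sum_i|H_i\cap\mathcal X|\ge4dM+dR+d\big(P-(d-1)\big)=dk_0.$$

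Because the load is at most $k_0$, equality holds. So the load is exactly $k_0$, which proves $k(\mathcal X)\ge k_0$. Equality also forces an array $a$ with $a_{ib}\in S_{ib}$ and $|\alpha_{ib}-a_{ib}|<2\tau$ for all $(i,b)$.

Now $A(\alpha)=O^*(1)$, so we can define

$$u(\alpha)=(I-\varepsilon A(\alpha))^{-1}\mathbf 1,\qquad F(\alpha)=\mathbf 1^\top u(\alpha)=d+\sum_{r\ge1}\varepsilon^rW_r(\alpha).$$

The normals of a cover are dependent, so $V(\alpha)u=0$ for some $u\ne0$. This equation reads $u=\theta(\mathbf 1^\top u)\,u(\alpha)$. Thus $\mathbf 1^\top u\ne0$ and $F(\alpha)=1/\theta$. Replacing $\alpha$ by $a$ changes $F$ by $O^*(\varepsilon\tau)$, and therefore

$$\sum_{r=1}^w\varepsilon^r\big(W_r(a)-c_r\big)=O^*(\varepsilon^{w+1/2}).$$

The differences $W_r(a)-c_r$ are integers of size $O^*(1)$. If one were nonzero, the first nonzero one would make the left side at least $\varepsilon^w/2$ in absolute value. Hence $a$ is a solution. We also record that

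$$\frac{u}{\theta\,\mathbf 1^\top u}=u(\alpha)=\mathbf 1+\varepsilon A(a)\mathbf 1+O^*(\varepsilon^{3/2}).\tag{7}$$

**(D) A solution yields a cover of load $k_0$.** Let $a$ be a solution. Define $\alpha(\mu)$ by $A(\alpha(\mu))=A(a)+\mu(\mathbf 1\mathbf 1^\top-I)$. Then $\alpha(\mu)-a=O^*(\mu)$, and for $|\mu|\le1$,

$$F(\alpha(\mu))-1/\theta=\varepsilon d(d-1)\mu+O^*(\varepsilon^2\mu)+O^*(\varepsilon^{w+1}).$$

This expression changes sign on $|\mu|\le\varepsilon^{w-1/4}$. So there is an $\alpha$ with $F(\alpha)=1/\theta$ and $|\alpha_{ib}-a_{ib}|\le\tau/2$ for all $(i,b)$.

The row vector $t^\top=\mathbf 1^\top(I-\varepsilon A(\alpha))^{-1}$ has positive entries and satisfies $t^\top V(\alpha)=0$. Thus, with $v_i=v_i(\alpha)$, the halfspaces $H_i=\{v_i^\top x+\rho^2>0\}$ form a cover. Their normals are orthogonal to $u(\alpha)$.

We have $v_i=e_i-\mathbf 1/d+O^*(\varepsilon)$. So $v_i^\top x\ge1/(2d)$ on $G_i$, and $v_i^\top x\le-1/(2d)$ on the other outer balls. The same bounds, multiplied by $\rho$, hold on the inner balls. It follows that $H_i$ contains exactly $4M$ frame points and $R$ ballast points.

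By (6), $H_i$ misses both points $p^\pm_{ibs}$ when $s=a_{ib}$, and contains exactly one of them otherwise. For $j\ne i$, the definition of $g_{jb}$ gives

$$v_i^\top(g_{jb}-sz_j)=-\frac{(L_j^{-1}h_{ji})_b}{\varepsilon(d-1)}+O^*(1).$$

By admissibility, the numerator has absolute value at least $1/|\det L_j|$. So the whole expression exceeds 1 in absolute value, and $H_i$ contains exactly one of $p^\pm_{jbs}$. All these signs survive the offset and the perturbation, which are $O(\rho^2)$. Hence every $H_i$ contains exactly $k_0$ points. This completes (b).

For (c), suppose that a solution exists. By Lemma 1(a) and part (C), every $u\in\mathcal U(\mathcal X)$ satisfies (7) for some solution $a$. By part (D), every solution occurs in this way. Round $\varepsilon^{-1}\big(u/(\theta\mathbf 1^\top u)-\mathbf 1\big)$ to the nearest integer vector. By (7), this is a locally constant map from $\mathcal U(\mathcal X)$ onto the set of vectors $A(a)\mathbf 1$ with $a$ a solution. ∎

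The next lemma spreads the variables of a formula over almost all of the $d(d-1)$ available sets $S_{ib}$.

**Lemma 5.** Fix $w$ and $\Delta$. There is $C_2=C_2(w,\Delta)$ such that the following holds for every fixed $d\ge2w\Delta+2$ and all sufficiently large $N$. Let $\Phi$ be a CNF formula with $N$ variables, in which each clause has at most $w$ literals and each variable occurs in at most $\Delta$ clauses. Put

$$\beta=\Big\lceil\frac N{(d-1)(d-1-w\Delta)}\Big\rceil.$$

In time $2^{\beta+C_2N(\log d)/d+o(N)}$ one can list at most $2^{C_2N(\log d)/d}$ admissible systems of order $w$, size $O(2^\beta)$ and height $2^{O(N)}$, such that $\Phi$ is satisfiable if and only if one of them has a solution.

**Proof.** We may assume that the clauses are nonempty and do not repeat a variable.

*Rows and blocks.* Greedily colour the variables with $w\Delta$ colours, so that variables in a common clause have different colours. Cut each colour class into groups of $(d-1)\beta$ variables, allowing one smaller group per class. There are at most $d-1$ groups. Assign them to distinct *rows* among $1,\dots,d-1$, and leave row $d$ empty.

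Divide each row $i$ into $d-1$ possibly empty *blocks* $(i,b)$ of at most $\beta$ variables. The variables of a clause lie in distinct rows. For large $N$, each row has at most $3N/d$ variables.

*Bundles and classes.* The *type* of a clause is the set of blocks containing its variables. The number of types is bounded independently of $N$. Let $t=\lceil\frac12\log_2N\rceil$. Divide the clauses of each type into *bundles* of $t$ clauses, allowing one smaller bundle per type. For large $N$, each row is used by at most $4\Delta N/(dt)$ bundles.

A second greedy colouring, done separately for each clause width, divides the bundles into

$$J\le\frac{4w^2\Delta N}{dt}$$

*classes*. The bundles of class $j$ have a common clause width $r_j$ and use pairwise disjoint sets of rows. In particular, a class has at most $d$ bundles.

*Encoding.* Find a map $E$ as in Lemma 3 by exhaustive search. There are $2^{O(\sqrt N\log N)}$ candidates, and each can be checked in time polynomial in $N$. For $r\le w$, tabulate the set $\mathcal G_r$ of integer sums that correspond to the zero vector.

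All the sums in Lemma 3 are at most $\Gamma=d^{C_1wt+1}$. Since $\Gamma\ge N^2$, for large $N$ we can choose distinct primes $q_1,\dots,q_J$ in $(\Gamma,2\Gamma]$. Their product $Q$ satisfies

$$\log Q=O\big(N(\log d)/d\big),\tag{8}$$

with a constant depending only on $w$ and $\Delta$.

For each assignment $\omega$ to block $(i,b)$, define $a_{ib}(\omega)\in[0,Q)$ by its residues. If no bundle of class $j$ uses this block, the residue modulo $q_j$ is 0. Otherwise exactly one bundle does, and the residue is $E(x)$. Here $x\in\{0,1\}^t$ marks the clauses of that bundle whose literal in block $(i,b)$ is false under $\omega$, with unused coordinates set to 0. Let $S_{ib}$ be the set of all values $a_{ib}(\omega)$.

Associate with each bundle the directed path that visits its rows in increasing order and then goes to $d$. Define $(L_i)_{lb}\in[0,Q)$ by its residues as well. Modulo $q_j$ it is 1 if a bundle of class $j$ uses block $(i,b)$ and its path has the edge $i\to l$. Otherwise it is 0.

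Admissibility of $L_i$ is the nonvanishing of the polynomial

$$\det L_i\prod_{j\ne i}\prod_b\big(\operatorname{adj}(L_i)h_{ij}\big)_b.$$

This polynomial is nonzero and has degree at most $d^3$. We can therefore make it nonzero by adding to each entry of $L_i$ one of $0,Q,\dots,d^3Q$. The residues do not change.

*Correctness.* Let $a$ come from an assignment to all the variables. Modulo $q_j$, the matrix $A(a)$ is the weighted adjacency matrix of the paths of class $j$. These paths have $r_j$ edges each and meet only at $d$, which has no outgoing edge. So the walks with $r_j$ edges are exactly these paths, and

$$W_{r_j}(a)\equiv\sum_{\text{bundles of class }j}\ \ \prod_{\text{blocks of the bundle}}E(x)\pmod{q_j}.$$

The right side is less than $q_j$. Pad the sum with zero vectors to $d$ terms. By Lemma 3, it lies in $\mathcal G_{r_j}$ exactly when no clause of class $j$ has all its literals false. Hence the assignment satisfies $\Phi$ if and only if $W_{r_j}(a)\bmod q_j\in\mathcal G_{r_j}$ for every $j$.

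Finally, $0\le W_r(a)\le(d^6Q^2)^w$ for $r\le w$. List every $(c_1,\dots,c_w)$ in this range with $c_{r_j}\bmod q_j\in\mathcal G_{r_j}$ for all $j$, and output the corresponding system. The bounds on their number and height, and on the running time, follow from (8). ∎

We can now prove the main theorem.

**Theorem 1.** Consider exact computation of the FSBP of Tukey's halfspace median for IGP data in fixed dimension $d$.

(i) For every $d\ge3$ there is an algorithm with exponent $d^2+1$.

(ii) Assume SETH. For every $\eta>0$ and all sufficiently large $d$, no algorithm has exponent $(1-\eta)d^2$.

(iii) Assume ETH. There is $c>0$ such that, for all sufficiently large $d$, no algorithm has exponent $cd^2$.

Parts (ii) and (iii) remain true for algorithms that need only handle data with $O(\log n)$-bit coordinates and FSBP at least $1/3-O(1/\log n)$, with constants depending on $d$.

**Proof.** By Lemma 2, computing the FSBP is equivalent to computing $k(\mathcal X)$.

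(i) List the $O(n^d)$ subsets of $\mathcal X$ cut off by halfspaces. For each $d$-tuple $(T_1,\dots,T_d)$ of them, test whether there are affine functions with

$$\sum_if_i\equiv1,\qquad f_i\le0\ \text{ on }\mathcal X\setminus T_i\quad(i=1,\dots,d).$$

This is a linear program with $d(d+1)$ variables and $O(n)$ constraints, which takes $O(n)$ arithmetic operations (Megiddo, 1984). By Lemma 1(b), $k(\mathcal X)$ is the least value of $\max_i|T_i|$ over the feasible tuples.

(ii) and (iii) We use the sparsification lemma (Impagliazzo, Paturi and Zane, 2001; see also Impagliazzo and Paturi, 2001). For all $w$ and $\delta>0$ there is a $\Delta$ with the following property. Any $w$-CNF formula with $N$ variables can be rewritten, in time $2^{\delta N}N^{O(1)}$, as a disjunction of at most $2^{\delta N}$ $w$-CNF formulas on the same variables, in each of which every variable occurs at most $\Delta$ times.

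Suppose that an algorithm has exponent $\gamma\ge1$ in a dimension $d\ge2w\Delta+2$. Apply Lemma 5 to each sparse formula. Then apply Lemma 4 to each resulting system, with $R=N2^\beta$ and $B=2^{O(N)}$.

The data sets have $n=\Theta(N2^\beta)$ points and coordinates of $O(N)=O(\log n)$ bits. They satisfy $k(\mathcal X)\ge R=n/2-O(n/N)$, so their FSBP is at least $1/3-O(1/\log n)$. The original formula is satisfiable if and only if $k(\mathcal X)=k_0$ for one of them. This decides $w$-SAT in time $2^{\chi N+o(N)}$, where

$$\chi=\delta+\frac{C_2\log d}{d}+\frac{\gamma}{(d-1)(d-1-w\Delta)}.\tag{9}$$

Suppose that (ii) fails for some $\eta\in(0,1)$. Then $\gamma=(1-\eta)d^2$ is available for arbitrarily large $d$. Given $w$, take $\delta=\eta/4$, which fixes $\Delta$ and $C_2$. For a sufficiently large available $d$, (9) gives $\chi<1-\eta/2$. The saving does not depend on $w$, so SETH fails.

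Suppose that (iii) fails. For each $c>0$, take $w=3$, $\delta=c$, and a sufficiently large $d$ for which $\gamma=cd^2$ is available. Then $\chi<3c$, so ETH fails. ∎

**Remark 3.1.** The reductions are deterministic. Under the randomized forms of the two hypotheses, the bounds therefore also hold for randomized algorithms. They also apply to finding a single least favourable direction, given by a rational vector of polynomial bit length in $\ell$. Indeed, one computation of maximum depth, with exponent $O(d)$, then gives $k(\mathcal X)$.

The same construction shows, without any hypothesis, how irregular the function minimized in (1) can be.

**Theorem 2.** For every $d\ge3$ there is $c_d>0$ such that, for every sufficiently large even $n$, some IGP set $\mathcal X$ of $n$ points in $\mathbb R^d$ has at least $c_dn^{(d-1)^2}$ connected components of least favourable directions.

**Proof.** For an integer $h\ge2$, take the admissible system with

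$$w=1,\qquad L_i=I,\qquad S_{ib}=h^{b-1}\{0,1,\dots,h-1\},\qquad c_1=h^{d-1}-1.$$

Its size is $d(d-1)h$. By base-$h$ expansion, the row sums of $A(a)$ range independently over $\{0,\dots,h^{d-1}-1\}$. An array is a solution exactly when these row sums add up to $c_1$. So the number of vectors $A(a)\mathbf 1$ arising from solutions is

$$\binom{h^{d-1}+d-2}{d-1}\ge\frac{h^{(d-1)^2}}{(d-1)!}.$$

Given $n$, choose $h$ of order $n$ such that $n_0\le n$. Apply Lemma 4(c) with $R=(n-n_0)/2$ and $B=\max(h^{d-1},n)$. ∎

**Remark 3.2.** Already for $d=3$, Theorem 2 gives order $n^4$ components, whereas the data span only $O(n^3)$ planes. The components cannot in general be indexed by hyperplanes through data points, as the facets of the depth regions can.

## 4 Concluding remarks

The formula of LZW determines the breakdown point, but under SETH its evaluation in large fixed dimension admits no essential improvement over exhaustive search. Lemma 1 shows where the difficulty arises. The maximum depth is governed by covers with $d+1$ halfspaces, and the existence of such a cover is a linear programming question. The breakdown point is governed by covers with $d$ halfspaces. Their normals must satisfy one exact determinantal equation, and this equation can link about $d^2$ separate choices.

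Theorem 1 concerns exact computation in the worst case and is asymptotic in $d$. It does not rule out fast approximation to a fixed accuracy, or fast algorithms for random samples. It also leaves open the exponent in any particular small dimension. The first such case is $d=3$, since for $d=2$ the formula of LZW depends only on $n$.
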